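# Three Strategic Sensors Cannot Forge Their Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator that buys measurements from self-interested sensors, and has no ground truth, can judge their accuracy only from the joint distribution of their reports. We ask whether sensors that coordinate in advance can reproduce the distribution of honest reports while one of them supplies less precision than requested. In the Gaussian model, two sensors can. We prove that three or more cannot, whatever nonlinear or randomized reporting rules they use and however hard the others work. More generally, for a vector-valued state and a shared random variable with $k$ values, the determinant of each sensor's precision matrix can be overstated by a factor of at most $k^2$. Covariances, maximal correlation and hypercontractivity cannot give this conclusion. For repeated tasks and stationary strategies, we obtain a mechanism with nonnegative payments that buys the requested efforts at nearly their cost, and in which honesty is nearly optimal for every sensor even against joint deviations.

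## I. Introduction

In crowdsensing, the quality of a measurement depends on effort that the estimator does not observe. Often the measured quantity is never observed either. Peer prediction [2] deals with this by paying each source according to how its report compares with the reports of others.

Chen, Ghavidel, Gupta and Huang [1] apply this idea to Gaussian estimation. Their estimator computes the cheapest efforts that meet a bound on the global mean squared error (MSE). Under a curvature condition on the costs, it then uses a quadratic payment to make those efforts and truthful reporting a Nash equilibrium. This protects the estimator against one deviating sensor at a time. If all the sensors agree to exert no effort and report zero, each receives the largest possible payment.

Constant reports would soon be noticed. A more serious deviation is one whose reports have *exactly* the distribution of honest reports, because no payment rule or statistical test can react to it. For instance, two sensors with cheap effort might work harder to cover for a third whose effort is expensive. In this paper, we show that such a forgery is impossible once three sensors are selected. The distribution of the reports then certifies the effort of every individual sensor, although none of them is trusted.

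The closest literature is on non-interactive simulation, which asks what joint laws separated parties can produce from correlated observations. For two parties and a Gaussian target, maximal correlation gives the answer [3], [4]. Kamath and Anantharam [5] use hypercontractivity and give three-party examples in which every pair can be simulated but the triple cannot. Later work treats decidability and sample complexity [6]–[8]. These works let the parties use many copies of the source. Our conclusion fails with even one spare copy (Section VI), so it needs a different method.

It is classical that three measurements identify their noise variances in a linear model [9], [10]. Nonlinear versions, such as [11] and [12], compare representations that have a given finite number of components or satisfy injectivity conditions. Strategic sensors need not respect either restriction. Multi-task peer prediction [13] does consider joint deviations, and Schoenebeck and Yu [14] cover Gaussian signals. Their signal distribution is fixed, however, so effort cannot be traded between agents. Finally, Wu [15] studies the choice of precision by a single agent whose report is checked against the state or the principal's own signal.

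Section II describes the model. Section III states the answers for two sensors and for more than two, and Section IV gives the general theorem. Section V applies it to mechanism design. Section VI contains examples, and Section VII summarizes.

*Notation:* $\mathcal N(m,C)$ is the Gaussian law with mean $m$ and covariance $C$. For a positive definite matrix $C$, we write $|x|_C^2=x^{\top}Cx$.

## II. Problem Statement

*Estimation Setup:* We use the model of [1], in units for which $X\sim\mathcal N(0,1)$. With effort $\xi_i$, sensor $i$ observes
$$y_i=X+v_i,\qquad v_i\sim\mathcal N(0,1/\xi_i),$$
where $X,v_1,\dots,v_N$ are independent. Let $Q_\xi$ be the law of $(y_1,\dots,y_N)$. The standardized measurement is
$$z_i=a(\xi_i)\,y_i,\qquad a(\xi)=\sqrt{\xi/(1+\xi)}.$$
A sensor with zero effort observes only an independent standard normal variable $z_i$.

The estimator requests efforts $\eta=(\eta_1,\dots,\eta_N)$ whose global MSE, $(1+\sum_i\eta_i)^{-1}$, is at most a threshold $\Sigma_t$. We count only the selected sensors, so every $\eta_i$ is positive.

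*Effort Cost:* We need no curvature condition.

**Assumption 1.** Efforts lie in $[0,\xi_{iu}]$, where $\eta_i\le\xi_{iu}<\infty$. The cost $c_i$ is continuous and strictly increasing, with $c_i(0)=0$.

*Formulation as a Certification Problem:* In [1], a sensor reports a measurement and a local estimate. Given the requested effort, the truthful estimate is a fixed multiple of the measurement. We therefore keep only the reported measurement, denoted $r_i$.

- *Strategy sets:* A strategy $s_i$ consists of a nonrandom effort $\xi_i$ and a reporting rule. The rule is any measurable function of the sensor's measurement and independent private randomness. The sensors may agree on the profile $s=(s_1,\dots,s_N)$, but they do not communicate after measuring. The *honest profile* has $\xi=\eta$ and $r_i=y_i$.
- *Forgeries:* The efforts $\xi$ *can imitate* $\eta$ if some reporting rules give $(r_1,\dots,r_N)\sim Q_\eta$. An imitation is a *forgery* if $\xi_i<\eta_i$ for some $i$.

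Under any mechanism that uses only the reports, a forgery receives the same expected payments as the honest profile. The problem is to determine when forgeries exist.

## III. Certification Problem at the Estimator

Three natural arguments against forgery fail.

- One may compare the sensors in pairs. But a pair can trade one member's effort for the other's, as Proposition 1 shows.
- One may recover the three noise variances from the covariance matrix, as in [9], [10]. But nonlinear rules can reproduce this matrix while one sensor shirks (Section VI).
- One may identify the common factor in $Q_\eta$ with $X$. But it is not known beforehand that $X$ plays this role. The sensors might use one feature of $X$ as the apparent state and another as shared randomness.

We first record the two-sensor case, which is a form of Gebelein's theorem [3], [4].

**Proposition 1.** For $N=2$, the efforts $\xi$ can imitate $\eta$ if and only if
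$$a(\xi_1)a(\xi_2)\ge a(\eta_1)a(\eta_2).\tag{1}$$
If $\xi=\eta$, the only imitations are $r_i=\sigma y_i$ almost surely, with one sign $\sigma\in\{-1,1\}$ common to both sensors.

*Proof:* Let $\varrho=a(\xi_1)a(\xi_2)<1$. In an imitation, $\bar r_i=a(\eta_i)r_i$ is standard normal. Expand $\mathbb E[\bar r_i\mid z_i]$ in orthonormal Hermite polynomials. Its coefficients $f_{im}$, $m\ge1$, satisfy $\sum_m f_{im}^2\le1$. Mehler's formula gives
$$a(\eta_1)a(\eta_2)=\mathbb E[\bar r_1\bar r_2]=\sum_{m\ge1}\varrho^mf_{1m}f_{2m}\le\varrho.$$
Equality forces $f_{11}=f_{21}=\sigma\in\{-1,1\}$, and hence $\bar r_i=\sigma z_i$.

Conversely, suppose $\kappa=a(\eta_1)a(\eta_2)/\varrho\le1$. Take $\bar r_1=z_1$, and let $\bar r_2$ be $\kappa z_2$ plus independent $\mathcal N(0,1-\kappa^2)$ noise. ∎

**Remark 1.** This trade affects the allocations chosen in [1]. Suppose that $\eta_1\ne\eta_2$ is an interior minimizer of total cost subject to the MSE constraint, and that the costs have positive derivatives. Then the constraint binds and $c_1'(\eta_1)=c_2'(\eta_2)$. Along the curve of equality in (1),
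$$\frac{d\xi_1}{\xi_1(1+\xi_1)}+\frac{d\xi_2}{\xi_2(1+\xi_2)}=0,$$
so $d\xi_1+d\xi_2\ne0$ at $\eta$. One direction along the curve therefore lowers the sensors' total cost and violates the MSE constraint, without changing the law of the reports.

A third sensor removes this trade completely.

**Proposition 2.** For $N\ge3$, the efforts $\xi$ can imitate $\eta$ if and only if
$$\xi_i\ge\eta_i\quad\text{for every }i.$$
If $\xi=\eta$, the only imitations are $r_i=\sigma y_i$ almost surely, with one sign $\sigma$ common to all sensors.

Thus, for any increasing costs, honesty is the unique cheapest way to look honest, up to a common sign. The sign cannot be detected from reports alone, since $Q_\eta$ is symmetric. We prove Proposition 2 in the next section.

## IV. Certification When $N\ge3$

### A. The General Bound

We give the sensors two further resources: a vector-valued state, and a finite amount of shared randomness.

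**Theorem 1.** Let $N\ge3$, and let $\Xi_i$ and $H_i$ be positive definite $n\times n$ matrices. Let $X\sim\mathcal N(0,I_n)$ and $y_i=X+v_i$, where $v_i\sim\mathcal N(0,\Xi_i^{-1})$. Let $\Omega$ take at most $k$ values, and let $X,v_1,\dots,v_N,\Omega$ be independent. Each sensor computes $r_i\in\mathbb R^n$ from $y_i$, $\Omega$ and independent private randomness.

Suppose that $(r_1,\dots,r_N)$ has the law that $(y_1,\dots,y_N)$ would have with precision matrices $H_1,\dots,H_N$. Then
$$\det\Xi_i\ \ge\ k^{-2}\det H_i\qquad\text{for every }i.\tag{2}$$

*Proof:* The argument is given in Appendix A. ∎

The idea is to look at very large reports. Take $n=k=1$, and condition on a large report from sensor 1. The honest law says that the state is near some value $u$. The true state is near some value $x$, whose relation to $u$ is unknown.

Two constraints now compete. Since sensor 1 has precision only $\xi_1$, its report cannot move the true state very far:
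$$|x|\le\sqrt{\frac{\xi_1}{\eta_1}}\,\sqrt{\frac{1+\eta_1}{1+\xi_1}}\;|u|.$$
On the other hand, sensor 1 remains uncertain about $x$, while sensors 2 and 3 must both track $u$. This forces $x$ to sweep out length at least $\sqrt{(1+\eta_1)/(1+\xi_1)}$ per unit length of $u$, and no $x$ can serve two values of $u$. There is room for this only if $\xi_1\ge\eta_1$.

*Proof of Proposition 2:* A sensor with zero effort can be emulated by one with arbitrarily small positive effort. Necessity therefore follows from Theorem 1 with $n=k=1$. For sufficiency, sensor $i$ adds independent Gaussian noise of variance $1/\eta_i-1/\xi_i$. The last assertion follows by applying Proposition 1 to every pair. ∎

### B. Two Special Cases

*1) Batches of Tasks:* Suppose that the sensors measure $n$ independent states, process each batch jointly, and report on all $n$. Let sensor $i$ use efforts $\xi_{i1},\dots,\xi_{in}$ when $\eta_i$ is requested on each task. By (2) with $k=1$, the geometric mean of these efforts is at least $\eta_i$. The same then holds for the arithmetic mean, so a sensor with a convex cost cannot save anything.

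*2) Shared Coins:* Suppose that the state is scalar and the sensors share $j$ random bits. Then $\xi_i\ge4^{-j}\eta_i$. Each bit can conceal at most a factor of four in precision.

## V. A Mechanism That Withstands Joint Deviations

Now suppose that the sensors perform $L$ independent tasks. As in [13], [14], each sensor uses one strategy on all tasks, with fresh private randomness. Some restriction of this kind is necessary, since otherwise the sensors could submit a typical list of honest reports agreed upon beforehand. For technical convenience, we also permit the reports $\pm\infty$.

Let $F_\eta$ be the distribution function of $Q_\eta$, and let $\hat F$ be the empirical distribution function of the $L$ report vectors. The estimator *accepts* if
$$\|\hat F-F_\eta\|_{L^2(Q_\eta)}\le\tau.\tag{3}$$
On acceptance, it pays sensor $i$ the fee $p_i=c_i(\eta_i)+b$ per task. Otherwise it pays nothing. If $P(s)$ is the probability of acceptance, the expected utility per task is
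$$U_i(s)=p_iP(s)-c_i(\xi_i).$$
The estimator fuses the reports on each task by
$$\hat x_g=\frac{\sum_i\eta_i[r_i]_B}{1+\sum_i\eta_i},$$
where $[\,\cdot\,]_B$ denotes clipping to $[-B,B]$. We call a profile *$\epsilon$-accurate* if
$$\max_i|\xi_i-\eta_i|<\epsilon\qquad\text{and}\qquad\min_{\sigma=\pm1}\mathbb E(\hat x_g-\sigma X)^2<\Sigma_t+\epsilon.$$

**Theorem 2.** Let $N\ge3$ and $0<\epsilon<1/2$, and let Assumption 1 hold. There are $b\in(0,\epsilon)$, $\tau$, $B$ and $L_0$ such that the following hold for all $L\ge L_0$.

1. Every profile with $U_i\ge0$ for all $i$ either is $\epsilon$-accurate, or is accepted with probability at most $\epsilon$ and pays each sensor at most $\epsilon b$ per task in expectation.
2. The honest profile gives every sensor utility at least $(1-\epsilon)b$. No profile gives any sensor more than $(1+\epsilon)b$.
3. There is an exact Nash equilibrium that is $\epsilon$-accurate, is accepted with probability at least $1-\epsilon$, and gives every sensor utility at least $(1-\epsilon)b$.

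*Proof:* The argument is given in Appendix B. ∎

By part 2, no coalition gains more than $2\epsilon b$ per member by leaving the honest profile. This includes the coalition of all sensors, even with side payments. In the two-sensor setting of Remark 1, by contrast, the joint gain from forgery is a fixed positive amount under every mechanism.

## VI. Numerical Examples

All the figures in this section are exact.

*Two sensors.* Let $c_1(\xi)=\xi^2$, $c_2(\xi)=6\xi^2$ and $\Sigma_t=2/9$. The cheapest allocation is $\eta=(3,\frac12)$, which costs $21/2$. The efforts $(1,1)$ satisfy (1) with equality and cost $7$. Their best possible global MSE is $1/3$.

In the remaining examples $\eta=(1,1,1)$, so honest reports have variances $2$ and covariances $1$. Sensor 1 uses only $\xi_1=2/3$ and reports $r_1=2y_1/\sqrt5$. In each formula for $r_j$, sensor 2 takes the plus sign and sensor 3 the minus sign.

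*The covariance matrix can be forged.* Let $\xi_2=\xi_3=4$ and
$$r_j=\tfrac{\sqrt5}{2}\,y_j\pm\tfrac1{\sqrt8}\left(y_j^2-\tfrac54\right)+w_j,\qquad w_j\sim\mathcal N(0,\tfrac3{64}),$$
with independent $w_j$. Then $\operatorname{Cov}(r_1,r_j)=1$, $\operatorname{Cov}(r_2,r_3)=\frac54-\frac14=1$, and $\operatorname{Var}r_j=\frac{100+25+3}{64}=2$. All first and second moments are those of honest reports.

*One unreported task permits an exact forgery.* Let $\xi_2=\xi_3=3$. Suppose that these sensors also have measurements $y_j'$, of the same precision, of an independent state. The reports
$$r_j=\tfrac{\sqrt5}{2}\,y_j\pm\tfrac12\,y_j'$$
are jointly Gaussian with $r_1$ and have the honest covariance matrix. So two copies of $Q_{(2/3,3,3)}$ produce $Q_{(1,1,1)}$, although one copy cannot. It follows that no quantity that is monotone under local processing and unchanged by taking independent copies can prove Proposition 2. This includes maximal correlation and the hypercontractivity ribbon [5].

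*The effort bounds are needed for testing.* Let $g(u)$ be the standard normal quantile of the fractional part of $u$. With a single task, set
$$r_j=\tfrac{\sqrt5}{2}\,y_j\pm\tfrac12\,g(my_j)+w_j,\qquad w_j\sim\mathcal N(0,\tfrac12).$$
Let $\xi_2,\xi_3\to\infty$, and then let $m\to\infty$. The pair $(X,g(mX))$ converges in law to two independent standard normal variables, so the law of the reports converges to $Q_\eta$. Thus $Q_\eta$ can be approached arbitrarily closely with $\xi_1=2/3$, although it is never reached. The tolerance in (3) must depend on the bounds $\xi_{iu}$.

## VII. Summary

With three or more Gaussian sensors, the joint law of the reports certifies each sensor's effort against all coordinated reporting rules. The result extends to vector states as a determinant inequality, and shared randomness with $k$ values weakens it by a factor of at most $k^2$. It yields a mechanism that pays nearly the cost of effort and withstands joint deviations.

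Several questions remain. The number of tasks in Theorem 2 comes from compactness and is not explicit. We do not know whether (2) is sharp for $k\ge2$. We also do not treat sensors that draw a new random effort for each task.

## Appendix A: Proof of Theorem 1

We use three standard facts.

- **(F1)** A pointwise bounded sequence of finite convex functions on a Euclidean space has a subsequence that converges uniformly on compact sets to a finite convex function [16, Thm. 10.9].
- **(F2)** A Lipschitz map from a subset of $\mathbb R^n$ into $\mathbb R^n$ extends to a Lipschitz map $T$ on $\mathbb R^n$. This map is differentiable almost everywhere, and for measurable $f\ge0$ it satisfies the area formula [17, Ch. 3]:
$$\int f(x)\,|\det T'(x)|\,dx=\int\sum_{x:\,T(x)=u}f(x)\,du.$$
- **(F3)** Almost every point $x_0$ of a measurable set $E$ is a point of density one [17, Ch. 1]. At such a point, $\operatorname{dist}(x,E)=o(|x-x_0|)$ as $x\to x_0$.

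By relabeling and discarding sensors, it suffices to treat $N=3$ and $i=1$. We may assume that $\lambda_\omega=\Pr(\Omega=\omega)>0$ for each value $\omega$. For $\theta=(\theta_1,\theta_2,\theta_3)\in(\mathbb R^n)^3$, put
$$S(\theta)=\theta_1+\theta_2+\theta_3,\qquad q(\theta)=\tfrac12|S(\theta)|^2+\tfrac12\sum_i|\theta_i|^2_{H_i^{-1}}.$$
The hypothesis says that
$$\mathbb E\exp\Big(\sum_i\theta_i\cdot r_i\Big)=e^{q(\theta)}.\tag{4}$$
The true and claimed posterior covariances of sensor 1 are
$$V=(I+\Xi_1)^{-1},\qquad W=(I+H_1)^{-1}.$$

### A. Passing to Large Reports

**Lemma 1.** There are continuous functions $\phi_{i\omega}:\mathbb R^n\times\mathbb R^n\to\mathbb R$ with the following properties.

(a) $\phi_{i\omega}(0,x)=0$ for all $x$.

(b) The function $\phi_{i\omega}(\theta_i,x)+\frac12|\theta_i|^2_{H_i^{-1}}+\frac12|x|^2_{\Xi_i}$ is jointly convex.

(c) The functions
$$D_\omega(\theta,x)=\tfrac12|S(\theta)|^2+\tfrac12|x|^2-\sum_i\phi_{i\omega}(\theta_i,x)$$
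are nonnegative. If $M>\sqrt{8q(\theta)}$, then $D_\omega(\theta,x)=0$ for some $\omega$ and some $|x|\le M$.

*Proof:* Let $f_i(y\mid x)$ be the density of $y_i$ given $X=x$, and let $K_i(dr\mid y,\omega)$ be the law of the report given $y_i=y$ and $\Omega=\omega$. Define
$$m_{i\omega}(\theta_i,x)=\iint e^{\theta_i\cdot r}\,K_i(dr\mid y,\omega)\,f_i(y\mid x)\,dy.$$
We have $f_i(y\mid x)=f_i(y\mid0)\exp(x^\top\Xi_iy-\frac12|x|_{\Xi_i}^2)$. Hölder's inequality therefore shows that
$$\Lambda^t_{i\omega}(\theta_i,x)=t^{-2}\log m_{i\omega}(t\theta_i,tx)+\tfrac12|x|^2_{\Xi_i}$$
is jointly convex for each $t\ge1$.

By Bayes' rule, the ratio of $f_i(y\mid x)$ to the marginal density of $y_i$ equals the ratio of the posterior density at $x$ to the prior density at $x$. This ratio is at most $\det(I+\Xi_i)^{1/2}e^{|x|^2/2}$. Together with (4), this gives
$$m_{i\omega}(\theta_i,x)\le\lambda_\omega^{-1}\det(I+\Xi_i)^{1/2}\exp\Big(\tfrac12|x|^2+\tfrac12|\theta_i|^2_{I+H_i^{-1}}\Big).$$
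So the functions $\Lambda^t_{i\omega}$ are pointwise bounded above, uniformly in $t\ge1$. They vanish at the origin, so convexity gives $\Lambda^t_{i\omega}(\zeta)\ge-\Lambda^t_{i\omega}(-\zeta)$, and they are also bounded below.

By (F1), there is one sequence $t\to\infty$ along which all the functions
$$\phi^t_{i\omega}(\theta_i,x)=t^{-2}\log m_{i\omega}(t\theta_i,tx)-\tfrac12|\theta_i|^2_{H_i^{-1}}$$
converge uniformly on compact sets. Their limits satisfy (b). They satisfy (a) because $m_{i\omega}(0,x)=1$.

Define $D^t_\omega$ from $\phi^t_{i\omega}$ as in (c). The reports are independent given $(X,\Omega)$. Applying (4) at $t\theta$ and substituting $X=tx$, we obtain
$$1=\sum_\omega\lambda_\omega\Big(\frac{t^2}{2\pi}\Big)^{n/2}\int e^{-t^2D_\omega^t(\theta,x)}\,dx.\tag{5}$$
By the Cauchy–Schwarz inequality and $\mathbb Ee^{|X|^2/4}=2^{n/2}$, the region $|x|>M$ contributes
$$e^{-t^2q(\theta)}\,\mathbb E\Big[e^{t\sum_i\theta_i\cdot r_i}\,\mathbf 1_{|X|>tM}\Big]\le2^{n/4}e^{t^2(q(\theta)-M^2/8)}.$$
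If $M>\sqrt{8q(\theta)}$, the contribution of $|x|\le M$ to (5) therefore tends to one.

Consider the minimum of $D_\omega(\theta,x)$ over $\omega$ and $|x|\le M$. By uniform convergence, that contribution would tend to zero if the minimum were positive, and to infinity if it were negative. So the minimum is zero. Since $M$ may be arbitrarily large, (c) follows. ∎

### B. Estimates at the Zeros of $D_\omega$

Part (a) of the next lemma uses a standard device from the theory of semiconcave functions [18]: two-sided quadratic bounds make a gradient Lipschitz.

**Lemma 2.** Fix $\omega$ and omit it from the notation.

(a) There is a constant $C$ such that any two zeros $(\theta,x)$ and $(\theta',x')$ of $D$ satisfy
$$|S(\theta)-S(\theta')|\le C\big(|\theta_2-\theta_2'|+|x-x'|\big).\tag{6}$$

(b) If $D((u,0,0),x_0)=0$, then
$$|x_0|_{I+\Xi_1^{-1}}\le|u|_{I+H_1^{-1}}.\tag{7}$$
Moreover, for $j\in\{2,3\}$ and all $h,x\in\mathbb R^n$,
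$$\phi_j(h,x)\le u\cdot h+\tfrac12|h|_W^2+\tfrac12|x-x_0|^2_{V^{-1}}.\tag{8}$$

*Proof:* Let $D(\theta,x)=0$. Taking subgradients in Lemma 1(b), we find vectors $g_i,\ell_i$ such that, for all $\delta,w$,
$$\phi_i(\theta_i+\delta,x+w)\ge\phi_i(\theta_i,x)+g_i\cdot\delta+\ell_i\cdot w-\tfrac12|\delta|^2_{H_i^{-1}}-\tfrac12|w|^2_{\Xi_i}.\tag{9}$$
Sum these inequalities with separate increments $\delta_i$ and use $D\ge0$. This gives
$$0\le\sum_i(S(\theta)-g_i)\cdot\delta_i+\Big(x-\sum_i\ell_i\Big)\cdot w+O\Big(\sum_i|\delta_i|^2+|w|^2\Big).$$
The linear terms must vanish, so
$$g_i=S(\theta),\qquad\ell_1+\ell_2+\ell_3=x.\tag{10}$$

(a) Use $D((\theta_1,\theta_2+\delta,\theta_3),x+w)\ge0$, and bound $\phi_1$ and $\phi_3$ from below by (9). With (10), this gives
$$\phi_2(\theta_2+\delta,x+w)\le\phi_2(\theta_2,x)+S(\theta)\cdot\delta+\ell_2\cdot w+\tfrac12|\delta|^2+\tfrac12|w|^2_{I+\Xi_1+\Xi_3}.$$
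Write $\zeta=(\theta_2,x)$ and $g=(S(\theta),\ell_2)$. Combining the last inequality with (9) for $i=2$, we get
$$|\phi_2(\zeta+\nu)-\phi_2(\zeta)-g\cdot\nu|\le C_0|\nu|^2\quad\text{for all }\nu,$$
where $C_0$ does not depend on the zero.

Let $\zeta',g'$ come from a second zero, and put $d=|\zeta-\zeta'|$. Estimate $\phi_2(\zeta'+\nu)-\phi_2(\zeta')$ once from $\zeta'$ and once from $\zeta$. The result is
$$|(g-g')\cdot\nu|\le C_0\big(|\nu|^2+(d+|\nu|)^2+d^2\big).$$
Take $|\nu|=d$, or let $\nu\to0$ if $d=0$. Then $|g-g'|\le6C_0d$, which implies (6).

(b) At the zero $((u,0,0),x_0)$, Lemma 1(a) and (9) with $\delta=0$ force $\ell_2=\ell_3=0$. Hence $\ell_1=x_0$. Also $\phi_1(u,x_0)=\frac12|u|^2+\frac12|x_0|^2$. So (9) becomes
$$\phi_1(u+\delta,x_0+w)\ge\tfrac12|u|^2+\tfrac12|x_0|^2+u\cdot\delta+x_0\cdot w-\tfrac12|\delta|^2_{H_1^{-1}}-\tfrac12|w|^2_{\Xi_1}.\tag{11}$$
For $\delta=-u$ and $w=\Xi_1^{-1}x_0$, the left side is zero, and (7) follows.

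Next, use $D\ge0$ with $\theta_1=u+\delta$, $\theta_j=h$, and the remaining component zero. By (11) with $w=x-x_0$,
$$\begin{aligned}\phi_j(h,x)&\le\tfrac12|u+\delta+h|^2+\tfrac12|x|^2-\phi_1(u+\delta,x)\\&\le u\cdot h+\tfrac12|\delta+h|^2+\tfrac12|\delta|^2_{H_1^{-1}}+\tfrac12|x-x_0|^2_{V^{-1}}.\end{aligned}$$
The minimum of $|\delta+h|^2+|\delta|^2_{H_1^{-1}}$ over $\delta$ is $|h|_W^2$. This proves (8). ∎

### C. The Map from True States to Claimed States

Define
$$E_\omega=\{x:\ D_\omega((u,0,0),x)=0\text{ for some }u\}.$$
By (6), each $x\in E_\omega$ determines a unique such $u$, denoted $T_\omega(x)$, and $T_\omega$ is Lipschitz. Since $D_\omega$ is continuous, it follows that $E_\omega$ is closed. Extend $T_\omega$ to $\mathbb R^n$ by (F2).

Let $G_\omega$ be the set of points of $E_\omega$ at which $E_\omega$ has density one and $T_\omega$ has an invertible derivative. Call $u$ *regular* if, for every $\omega$, all its preimages in $E_\omega$ lie in $G_\omega$. The integral of $|\det T_\omega'|$ over $E_\omega\setminus G_\omega$ is zero. By the area formula, almost every $u$ is regular.

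The next lemma is where the third sensor is needed.

**Lemma 3.** Let $u$ be regular and let $h\in\mathbb R^n$. There are $\omega$ and $x_0\in G_\omega$ with $T_\omega(x_0)=u$ such that $A=T_\omega'(x_0)$ satisfies
$$|A^\top h|_V\le|h|_W.$$

*Proof:* For $0<\varepsilon\le1$, put $\theta_\varepsilon=(u,\varepsilon h,-\varepsilon h)$, so that $S(\theta_\varepsilon)=u$. Lemma 1(c) gives $\omega_\varepsilon$ and bounded points $x_\varepsilon$ with $D_{\omega_\varepsilon}(\theta_\varepsilon,x_\varepsilon)=0$. Pass to a sequence $\varepsilon\to0$ along which $\omega_\varepsilon=\omega$ is constant and $x_\varepsilon\to x_0$. We again omit $\omega$.

By continuity, $x_0\in E$ and $T(x_0)=u$. Since $u$ is regular, $x_0\in G$. Also,
$$\phi_2(\varepsilon h,x_\varepsilon)+\phi_3(-\varepsilon h,x_\varepsilon)=D((u,0,0),x_\varepsilon)-D(\theta_\varepsilon,x_\varepsilon)\ge0.\tag{12}$$

We first show that $|x_\varepsilon-x_0|=O(\varepsilon)$. Let $\Pi x$ denote a point of $E$ nearest to $x$. Apply (6) to the zeros $(\theta_\varepsilon,x_\varepsilon)$ and $((T(\Pi x_\varepsilon),0,0),\Pi x_\varepsilon)$:
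$$|T(\Pi x_\varepsilon)-u|\le C\big(\varepsilon|h|+|\Pi x_\varepsilon-x_\varepsilon|\big).$$
By (F3) and differentiability at $x_0$, this implies
$$|A(x_\varepsilon-x_0)|\le C\varepsilon|h|+o(|x_\varepsilon-x_0|).$$
The claim follows because $A$ is invertible.

Now put $d=VA^\top h$ and $x^\pm=\Pi(x_\varepsilon\pm\varepsilon d)$. The points $x_\varepsilon\pm\varepsilon d$ lie within $O(\varepsilon)$ of $x_0$. So (F3) and differentiability give
$$x^\pm=x_\varepsilon\pm\varepsilon d+o(\varepsilon),\qquad T(x^+)-T(x^-)=2\varepsilon Ad+o(\varepsilon).$$
Bound the first term of (12) by (8) at the base point $x^-$, and the second term by (8) at the base point $x^+$. Then
$$\begin{aligned}0&\le\varepsilon h\cdot\big(T(x^-)-T(x^+)\big)+\varepsilon^2|h|_W^2+\varepsilon^2|d|^2_{V^{-1}}+o(\varepsilon^2)\\&=\varepsilon^2\big(|h|_W^2-|A^\top h|_V^2\big)+o(\varepsilon^2).\end{aligned}$$
Dividing by $\varepsilon^2$ and taking the limit proves the lemma. ∎

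### D. Comparing Volumes

Fix a regular $u$. Its preimages in each $G_\omega$ are isolated, and hence countable. By Lemma 3, the ellipsoid $\{h:|h|_W\le1\}$ is covered by the ellipsoids $\{h:|T_\omega'(x)^\top h|_V\le1\}$ attached to these preimages. Comparing volumes gives
$$\sum_\omega\ \sum_{x\in G_\omega:\,T_\omega(x)=u}\frac1{|\det T_\omega'(x)|}\ \ge\ \sqrt{\frac{\det V}{\det W}}.\tag{13}$$

Let
$$\mathcal U=\{u:|u|_{I+H_1^{-1}}\le1\},\qquad\mathcal X=\{x:|x|_{I+\Xi_1^{-1}}\le1\}.$$
By (7), $G_\omega\cap T_\omega^{-1}(\mathcal U)\subset\mathcal X$ for every $\omega$. Integrate (13) over $\mathcal U$ and apply the area formula:
$$k\operatorname{vol}\mathcal X\ \ge\ \sum_\omega\operatorname{vol}\big(G_\omega\cap T_\omega^{-1}(\mathcal U)\big)\ \ge\ \sqrt{\frac{\det V}{\det W}}\ \operatorname{vol}\mathcal U.$$
If $\kappa_n$ is the volume of the unit ball, then
$$\operatorname{vol}\mathcal X=\kappa_n\sqrt{\det\Xi_1\det V},\qquad\operatorname{vol}\mathcal U=\kappa_n\sqrt{\det H_1\det W}.$$
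Therefore $k\sqrt{\det\Xi_1}\ge\sqrt{\det H_1}$, which is (2). ∎

## Appendix B: Proof of Theorem 2

We use distributional strategies [19] and a weighted potential [20].

*Compactness and continuity.* Identify a strategy with $(\xi_i,\mu_i)$, where $\mu_i$ is the joint law of $(z_i,r_i)$. The laws on $\mathbb R\times[-\infty,\infty]$ with first marginal $\mathcal N(0,1)$ form a compact metrizable set under weak convergence. So the space $\mathcal S$ of profiles is compact.

Given $X=x$, the law of $r_i$ is $\int J_{\xi_i}(x,z)\,\mu_i(dz,\cdot)$. Here $J_\xi(x,\cdot)$ is the density of $\mathcal N(a(\xi)x,1-a(\xi)^2)$ relative to $\mathcal N(0,1)$. It is bounded and continuous in $z$. By Scheffé's lemma, it is continuous in $\xi$ as an element of $L^1(\mathcal N(0,1))$. Thus, for each $x$, the conditional law of $r_i$ is weakly continuous in the strategy.

Conditional independence and dominated convergence now show that the joint law of the reports is weakly continuous on $\mathcal S$. They also show that $\mathbb E(\hat x_g-\sigma X)^2$ is continuous, since $\hat x_g$ is bounded.

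Let $F_s$ be the distribution function of the reports, and put
$$\Delta(s)=\|F_s-F_\eta\|_{L^2(Q_\eta)}.$$
Weak convergence implies almost everywhere convergence of distribution functions, so $\Delta$ is continuous. Since $Q_\eta$ has a positive density, $\Delta(s)=0$ exactly when the reports have law $Q_\eta$. Similarly, the statistic in (3) is continuous in the sample. The acceptance set is therefore closed, and $P$ is upper semicontinuous.

*Choice of parameters.* Choose $B$ so large that the honest profile and its negative are $\epsilon$-accurate. The $\epsilon$-accurate profiles form an open set. As $b\downarrow0$, the compact sets
$$\mathcal C_b=\{s:\ \Delta(s)\le b,\ \ c_i(\xi_i)\le c_i(\eta_i)+b\text{ for all }i\}$$
decrease to the set of imitations with $\xi_i\le\eta_i$ for all $i$. By Proposition 2, this set consists of the honest profile and its negative. We can therefore fix $b\in(0,\epsilon)$ such that every profile in $\mathcal C_b$ is $\epsilon$-accurate.

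Put $\bar p=\max(1,p_1,\dots,p_N)$, and choose $\delta>0$ with
$$\bar p\,\delta\,(1+N/b)\le\epsilon b.\tag{14}$$
Let
$$\mathcal A=\{s:\ c_i(\xi_i)\ge c_i(\eta_i)-\delta\text{ for all }i\}.$$
Every profile in the closure of $\mathcal S\setminus\mathcal A$ has $\xi_i<\eta_i$ for some $i$. By Proposition 2, $\Delta$ is positive on this compact set. Choose $\tau\in(0,b/2]$ such that $\Delta\ge2\tau$ outside $\mathcal A$.

For every profile, $\mathbb E\|\hat F-F_s\|^2_{L^2(Q_\eta)}\le1/(4L)$. Take $L_0\ge1/(4\tau^2\delta)$. For $L\ge L_0$, Markov's inequality gives
$$\Delta(s)=0\ \Rightarrow\ P(s)\ge1-\delta,\qquad\quad\Delta(s)\ge2\tau\ \Rightarrow\ P(s)\le\delta.\tag{15}$$

*Part 1.* If all utilities are nonnegative, then $c_i(\xi_i)\le c_i(\eta_i)+b$ for all $i$. If $P(s)>\delta$, then (15) gives $\Delta(s)<2\tau\le b$. So $s\in\mathcal C_b$, and $s$ is $\epsilon$-accurate. Otherwise $P(s)\le\delta\le\epsilon$, and each expected payment is at most $\bar p\delta\le\epsilon b$.

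*Part 2.* By (15), the honest profile gives $U_i\ge b-p_i\delta\ge(1-\epsilon)b$. On $\mathcal A$ we have $U_i\le b+\delta\le(1+\epsilon)b$. Outside $\mathcal A$,
$$U_i\le\bar p\delta\le\epsilon b.\tag{16}$$

*Part 3.* Put $e_i=(c_i(\xi_i)-c_i(\eta_i))/p_i$ and $\Psi=P-\sum_ie_i$. Then
$$U_i=p_i\Big(\Psi+\sum_{j\ne i}e_j\Big)-c_i(\eta_i).\tag{17}$$
The upper semicontinuous function $\Psi$ attains its maximum over the compact set $\mathcal A$ at some profile $s^*$. Comparison with the honest profile gives $\Psi(s^*)\ge1-\delta$. Also $e_j\ge-\delta/b$ on $\mathcal A$. By (14) and (17),
$$U_i(s^*)\ge(1-\epsilon)b,\qquad P(s^*)\ge1-\delta(1+N/b)\ge1-\epsilon>\epsilon.$$
Part 1 now shows that $s^*$ is $\epsilon$-accurate.

Consider a deviation from $s^*$ by sensor $i$ alone. If the new profile lies in $\mathcal A$, then $\Psi$ does not increase, and by (17) neither does $U_i$. If it lies outside $\mathcal A$, then (16) gives $U_i\le\epsilon b<(1-\epsilon)b$. Hence $s^*$ is a Nash equilibrium. ∎
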